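\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Thin}{Thin}
\DeclareMathOperator{\Guess}{Guess}
\DeclareMathOperator{\Probe}{Probe}

\title{Random counterexamples and the exact learning of DNF formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that random counterexamples make the exact learning of DNF formulas fast. We use the teacher of \citet{AD}, allow circuits as queries, and let the counterexamples come from the uniform distribution or, more generally, from an unknown log-Lipschitz distribution. First, we show that a learner whose error is small can make the teacher carry out a large search on its behalf. Second, we use this to identify any $s$-term DNF formula on $n$ variables exactly, in expected time $n^{O(\log s)}$. Third, we reduce the time to $\poly(n)\cdot s^{O(\log\log s)}$ when membership queries are also available. For formulas of polynomial size, the earlier bounds in both settings were of the form $2^{n^{\Omega(1)}}$.
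\end{abstract}

\section{Introduction}

An exact learner has to identify an unknown concept with no error at all. Its performance is measured in two ways: by the number of queries it makes, and by the time it takes to choose them. In the classical model of \citet{Angluin} the queries are answered by an adversary. Against such a teacher the first measure is fairly well understood, while for many basic classes the second is not. In this paper we ask what happens to the running time when the teacher answers at random.

Let $\mc C$ be a class of Boolean functions on a finite set $X$, and let $f\in\mc C$ be the target. In an \emph{equivalence query} the learner presents a hypothesis $g$. The teacher says \emph{yes} if $g=f$, and otherwise produces a point where the two differ. In the model of \citet{AD}, this point is drawn from a fixed distribution $\mu$, conditioned on the set where $g$ and $f$ differ.\footnote{Teachers of this kind also appear in the older ``probably exact'' model; see \citet{BJT}.} In a \emph{membership query} the learner names a point $x$ and is told $f(x)$.

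\citet{AD} proved that $\log_2|\mc C|$ random counterexamples suffice in expectation, even if all hypotheses must lie in $\mc C$. \citet{CFR} replaced this bound by $2\Ldim(\mc C)$, where $\Ldim$ is the Littlestone dimension, and \citet{BLMMN} obtained a bound of the same order for a wider family of teachers. These learners choose each query by going through the concepts which are still consistent. So they take exponential time on a class such as the DNF formulas with $s$ terms on $n$ variables, which has been a central test of efficient learning since \citet{Valiant}. The faster algorithms known for this class are of two kinds:
\begin{itemize}
\item Some are exact and tolerate any counterexamples. The algorithm of \citet{KS} takes time $2^{O(n^{1/3}\log s\log n)}$. With membership queries, \citet{ANPSexact} achieve $\poly(n)\cdot 2^{\tilde O(\sqrt s)}$, improving on \citet{BR}. Quasipolynomial time is known for distribution-free PAC learning with membership queries when all terms have the same length \citep{ANPSwalk}.
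\item The others reach error $\eps$ under the uniform distribution. \citet{Verbeurgt} does so in time $n^{O(\log(s/\eps))}$, and \citet{DDS} get a similar bound for error relative to the number of satisfying assignments. With membership queries, \citet{Jackson} achieves $\poly(n,s,1/\eps)$, improving on \citet{Mansour}.
\end{itemize}
Exact learning corresponds to $\eps<2^{-n}$, where the bounds of the second kind are exponential. Boosting can reach negligible error from random counterexamples \citep{BG}, but it starts from a distribution-free learner. The difficulty is that once some terms of the target are known, the remaining counterexamples come from the points which those terms miss. This can be the solution set of an arbitrary CNF formula, and so the counterexamples need not look uniform at all.

We show that exact learning is nevertheless almost as fast as approximate learning. Let $\mu$ be a log-Lipschitz distribution on $\{0,1\}^n$, which means that flipping one bit changes the probability of a point by at most a constant factor. Examples are the uniform distribution, and any distribution at all whose bits have been subjected to independent noise of constant rate. The learner need not know $\mu$. We prove that every $s$-term DNF formula can be learned exactly
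\begin{itemize}
\item in expected time $n^{O(\log s)}$, from random counterexamples alone (Theorem \ref{mainEQ}), and
\item in expected time $\poly(n)\cdot s^{O(\log\log s)}$, from random counterexamples and membership queries (Theorem \ref{mainMQ}).
\end{itemize}
In both cases the expected number of equivalence queries is $\poly(n,s)$. The second running time is polynomial for $s$ up to $2^{\log n/\log\log n}$, whereas that of \citet{ANPSexact} is polynomial for $s$ up to about $\log^2 n$.

In Section \ref{search} we show that the teacher can be made to search. A learner with error $\eps$ alters its hypothesis on a set of points which encode the solutions of a search problem. If this set is not much lighter than $\eps$, then the next counterexample has a good chance of being a solution. The closest earlier idea is that of \citet{BCGKT}, who learn circuits and DNF formulas with the help of an NP oracle, and obtain such help from subset and superset queries. A random teacher is much weaker. It is useless for search while the error is large, and it gains strength only as the learner improves.

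In Section \ref{eq} we show that, for DNF formulas, the teacher gains strength faster than the problem gains difficulty. On a set of measure $\eps$, only $O(\log(1/\eps))$ variables can be nearly constant. We deduce that a useful term can be guessed with probability $\eps^{c}\,n^{-O(\log s)}$, where the constant $c$ is small enough for the teacher to pay for the factor $\eps^c$. In Section \ref{mq} we use membership queries to shrink the other factor.

Our results have some limits. The queries are circuits, whereas those of \citet{AD} and \citet{CFR} belong to the class. The method relies on this, and on the teacher sampling from sets of very small measure, as the model stipulates. We also do not know whether the factor $\log\log s$ can be removed. Two other improvements would settle well-known open problems, because a learner in our model can be run on random examples until one of its queries has small error. Dropping the assumption on $\mu$ would give distribution-free PAC learning of DNF formulas in quasipolynomial time. An exponent $o(\log s)$ in the first bound would give an algorithm for learning $k$-juntas from uniform examples in time $n^{o(k)}$.

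\section{Random counterexamples and search} \label{search}

Throughout, $X=\{0,1\}^n$ with $n\ge2$, and the target $f$ is a DNF formula with at most $s$ terms, where $s\ge4$. We identify a Boolean function with the set of points at which it is $1$, and we write $\Delta(g,f)$ for the set on which $g$ and $f$ differ. For $B\subseteq[n]$, the point $x^B$ is obtained from $x$ by flipping the bits in $B$, and $x^i=x^{\{i\}}$. We write $\mu|_A$ for $\mu$ conditioned on $A$.

\begin{defn}[see \citealp{AFK}]
A distribution $\mu$ on $X$ is \emph{$L$-log-Lipschitz} if $\mu(x^i)\le L\mu(x)$ for all $x\in X$ and $i\in[n]$.
\end{defn}

Fix an integer $L\ge1$, and assume that the teacher's distribution $\mu$ is $L$-log-Lipschitz. The learner knows $n$, $s$ and $L$. The constants hidden in $O(\cdot)$ and $\poly(\cdot)$ depend only on $L$, and we do not try to optimize them. Put
\[
\beta=\frac1{1+L},\qquad \theta=\frac{\ln(1-\beta)}{\ln\beta}\in(0,1],\qquad r=\lceil n\log_2(1/\beta)\rceil+1 .
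\]
For the uniform distribution, $\beta=1/2$ and $\theta=1$.

Given the values of all other variables, a literal holds with $\mu$-probability between $\beta$ and $1-\beta$. By averaging, the same is true given the values of any set of other variables. Since $\beta^\theta=1-\beta$, we obtain the following.

\begin{fact} \label{basic}
A satisfiable term with $j$ literals has measure between $\beta^j$ and $(1-\beta)^j$. In particular, every nonempty $E\subseteq X$ satisfies $\mu(E)\ge\beta^n>2^{-r}$ and $\mu(E)^\theta\ge\max_x\mu(x)$.
\end{fact}

Our learner keeps all of its past hypotheses, so that it never has to decide which one is best.

\begin{defn}
A \emph{library} is a finite list $\mc H$ of circuits which includes the constants $0$ and $1$. Its \emph{error} is
\[
\eps=\min_{g\in\mc H}\mu(\Delta(g,f))\le\tfrac12 .
\]
A set $A\subseteq X$ is \emph{large} if $\mu(A)\ge\eps/(4r)$.
\end{defn}

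The learner does not know $\eps$. Each circuit is submitted as a query when it enters the library, so we may assume that $\eps>0$. Whenever any query is answered \emph{yes} the learner stops, and in all estimates below we count this as a success.

A library lets the learner sample positive or negative examples from any large region which it can describe.

\begin{lem} \label{sampling}
There is a procedure which, given $\mc H$, a circuit $C$, a bit $b$ and a number $m$, makes $O(r^2m|\mc H|)$ equivalence queries and either fails or returns $m$ points of
\[
A=\{x\in C \mid f(x)=b\}.
\]
Given that it does not fail, the points are independent with law $\mu|_A$. If $A$ is large, it fails with probability at most $1/(100r)$.
\end{lem}
\begin{proof}
For $g\in\mc H$, let $g_C$ equal $1-b$ on $C$ and agree with $g$ elsewhere. Then
\[
\Delta(g_C,f)=A\cup(\Delta(g,f)\setminus C).
\]
In one pass, submit $g_C$ for every $g\in\mc H$ and keep the counterexamples which lie in $C$. Stop when $m$ points have been kept, and give up after $100r(4r+1)m$ passes. The answers are independent, and an answer conditioned on being kept has law $\mu|_A$. If $A$ is large, then the answer for the best $g$ is kept with probability at least $\mu(A)/(\mu(A)+\eps)\ge1/(4r+1)$. So the expected number of passes needed is at most $(4r+1)m$, and Markov's inequality applies.
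\end{proof}

\begin{defn}
A \emph{guesser} is a circuit which reads uniformly random bits and either fails or outputs a string.
\end{defn}

A guesser makes no queries, but the answers to earlier queries can be built into it. We will describe guessers as randomized programs.\footnote{Our programs make random choices whose probabilities need not be dyadic. Rounding these to polynomially many bits costs at most a factor of two in the parameter $K$ of Theorem \ref{searchthm}, because $\eps^\theta\ge\beta^n$. We ignore this factor.} The next theorem says that the teacher can make up for a factor $\eps^\theta$ in the success probability.

\begin{thm} \label{searchthm}
There is a procedure which, given $\mc H$, a guesser $\Gamma$ and a positive integer $K$, makes $|\mc H|$ equivalence queries and either fails or returns a possible output of $\Gamma$. Its running time is polynomial in $n$, $K$ and the sizes of $\Gamma$ and $\mc H$. If $\Gamma$ produces an output with probability at least $\eps^\theta/K$, then the procedure succeeds with probability at least $1/180$.
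\end{thm}
\begin{proof}
Let $\Gamma'$ run $K$ independent copies of $\Gamma$ and return the first output, if there is one. Choose a uniformly random affine map $\varphi$ over $\mathbb F_2$ from $X$ to the inputs of $\Gamma'$, and let
\[
W=\{x\in X\mid \Gamma'\text{ does not fail on }\varphi(x)\}.
\]
The learner builds a circuit for $W$ and submits $g\oplus W$ for every $g\in\mc H$. If some counterexample $x$ lies in $W$, it returns $\Gamma'(\varphi(x))$.

Under the hypothesis on $\Gamma$, the guesser $\Gamma'$ succeeds with some probability $\pi\ge1-\exp(-\eps^\theta)\ge\eps^\theta/2$. The events $x\in W$ are pairwise independent, and each has probability $\pi$. Take $g\in\mc H$ such that $E=\Delta(g,f)$ has measure $\eps$, and put $Y=\mu(W\setminus E)$. Then $\E Y=\pi(1-\eps)\ge\eps^\theta/4$. By Fact \ref{basic},
\[
\operatorname{Var}Y\le\sum_{x\notin E}\pi\mu(x)^2\le\eps^\theta\,\E Y\le4(\E Y)^2 .
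\]
By the Paley--Zygmund inequality, with probability at least $1/20$ we have $Y\ge\E Y/2\ge\eps/8$. Now $\Delta(g\oplus W,f)$ is the union of $W\setminus E$ and $E\setminus W$. So in this case the counterexample to $g\oplus W$ lies in $W$ with probability at least $Y/(Y+\eps)\ge1/9$.
\end{proof}

\section{Learning DNF formulas with random counterexamples} \label{eq}

Suppose that $R\subseteq f$ is the set of positive points which the learner has not yet covered. Some term $T$ of $f$ covers a $1/s$ fraction of $R$, and we would like to guess it. In approximate learning one may assume that $T$ is short, but here it can have any length. We will guess $O(\log s)$ literals of $T$ outright, chosen so that they make the others almost always true. The first lemma bounds the number of candidates for those others.

\begin{lem} \label{biased}
Let $W\subseteq X$ be nonempty, and let $\Lambda$ be a set of literals on distinct variables, each of which is false with probability at most $\beta/2$ under $\mu|_W$. Then $e^{-\beta|\Lambda|/32}\ge\mu(W)/3$.
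\end{lem}
\begin{proof}
Let $V$ be the set of points which violate at most $3\beta|\Lambda|/4$ literals of $\Lambda$. Markov's inequality under $\mu|_W$ gives $\mu(V)\ge\mu(W)/3$. Under $\mu$, each literal is false with probability at least $\beta$ given the earlier variables. So the number of violated literals stochastically dominates a binomial variable with parameters $|\Lambda|$ and $\beta$, and the Chernoff bound gives $\mu(V)\le e^{-\beta|\Lambda|/32}$.
\end{proof}

Guessing exactly which candidates belong to $T$ would cost a factor $2^{|\Lambda|}$, which is more than the teacher can pay. So we settle for a term which has some superfluous literals but still covers an inverse polynomial fraction of $R$. Fix a rational constant $q$ with $0<q\le\beta\theta/192$, and put
\[
\lambda=\left\lceil\frac{\ln(8s)}q\right\rceil,\qquad \gamma=\frac{q^\lambda}{16s},\qquad a=\left\lceil\frac4\beta\ln(2s)\right\rceil .
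\]
Then $1/\gamma=\poly(s)$ and $a=O(\log s)$. For a distribution $Q$ on $X$ and a term $\tau$, we write $Q(\tau)$ for the probability that $\tau$ is satisfied.

\begin{defn}
Let $Q$ be a distribution on $X$ and $\Lambda$ a set of literals on distinct variables. The procedure $\Thin(\Lambda)$ has two stages.
\begin{enumerate}
\item Toss a fair coin until it shows tails, but at most $n$ times. After each head, draw $x$ from $Q$ and delete from $\Lambda$ all literals which $x$ violates.
\item Delete each remaining literal independently with probability $q$, and return the conjunction of those that are left.
\end{enumerate}
\end{defn}

The first stage bets that several examples come from the same term. \citet{DDS} make the same bet for uniform satisfying assignments, where $O(\log n)$ examples determine the term. In our setting many more may be needed, and an example is worth its cost only if it deletes many literals. The second stage takes over when examples no longer do so.

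\begin{lem} \label{thin}
Let $T$ be a term with $Q(T)\ge1/(2s)$. With probability at least $\gamma e^{-3q|\Lambda|}$, the term $\tau=\Thin(\Lambda)$ contains every literal of $T$ which lies in $\Lambda$, and $Q(\tau\wedge T)\ge2\gamma$.
\end{lem}
\begin{proof}
Call a point \emph{far} if it violates at least $\lambda$ of the current literals. Consider the following behavior of the first stage. As long as the far points of $T$ have $Q$-measure at least $Q(T)/2$, the coin shows heads and a far point of $T$ is drawn. As soon as they have smaller measure, the coin shows tails. A step of the first kind has probability at least $1/(8s)$ and deletes at least $\lambda$ literals, none of them in $T$. There are at most $|\Lambda|/\lambda<n$ such steps. So this behavior has probability at least
\[
\tfrac12(8s)^{-|\Lambda|/\lambda}\ge\tfrac12e^{-q|\Lambda|}.
\]

Suppose that it occurs. The second stage deletes no literal of $T$ with probability at least $(1-q)^{|\Lambda|}\ge e^{-2q|\Lambda|}$, and we condition on this as well. A point of $T$ which is not far violates fewer than $\lambda$ of the literals, none of them in $T$, so it satisfies $\tau$ with probability at least $q^\lambda$. Hence $Q(\tau\mid T)$ has expectation at least $q^\lambda/2$. Being at most $1$, it is at least $q^\lambda/4$ with probability at least $q^\lambda/4$. In that case $Q(\tau\wedge T)\ge q^\lambda/(8s)=2\gamma$. The product of the three probabilities is at least $(q^\lambda/8)e^{-3q|\Lambda|}$.
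\end{proof}

From now on $R$ is a nonempty subset of $f$, $P=\mu|_R$, and $Q$ is the empirical distribution of $m=\lceil2n/\gamma^2\rceil$ independent points drawn from $P$. We call $Q$ \emph{faithful} if $|Q(\tau)-P(\tau)|\le\gamma$ for every term $\tau$. By Hoeffding's inequality, this fails with probability at most $2\cdot3^ne^{-4n}\le1/10$.

\begin{defn}
For $S\subseteq[n]$, the procedure $\Guess(S)$ is as follows.
\begin{enumerate}
\item Make $a$ independent uniform choices from the $2|S|$ literals on $S$ and the constant $1$. Let $\sigma$ be their conjunction, and fail if $Q(\sigma)=0$.
\item Let $\Lambda$ be the set of all literals $\ell$ with $Q(\neg\ell\mid\sigma)\le\beta/4$. Return $\Thin(\Lambda)$.
\end{enumerate}
\end{defn}

Since $\beta/4<1/2$, the literals of $\Lambda$ are on distinct variables. In this section we only use $S=[n]$. Smaller sets will be needed in Section \ref{mq}.

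\begin{thm} \label{guess}
Suppose that $R$ is large and $Q$ is faithful, and let $T$ be a term with $P(T)\ge1/s$. Put $K_0=\lceil12rs/\gamma\rceil$. With probability at least
\[
\frac{\eps^{\theta/2}}{K_0\,(2|S|+1)^{a}},
\]
$\Guess(S)$ returns a term $\tau$ which contains every literal of $T$ whose variable is in $S$, and which satisfies $Q(\tau\wedge T)\ge2\gamma$.
\end{thm}
\begin{proof}
Faithfulness gives $Q(T)\ge1/(2s)$. Start with the empty conjunction $\sigma$. As long as $T$ has a literal $\ell$ on $S$ with $Q(\neg\ell\mid\sigma)>\beta/4$, add one such literal to $\sigma$. Each addition multiplies $Q(\sigma)$ by at most $e^{-\beta/4}$, while $Q(\sigma)\ge Q(T)$ throughout. So there are at most $a$ additions, and the procedure chooses the final $\sigma$ with probability at least $(2|S|+1)^{-a}$. Assume that it does. Then $\Lambda$ contains every literal of $T$ on $S$.

We have $P(\sigma)\ge P(T)\ge1/s$ and $2\gamma\le\beta/(4s)$. So every $\ell\in\Lambda$ satisfies
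\[
P(\sigma\wedge\neg\ell)\le\frac\beta4Q(\sigma)+\gamma\le\frac\beta4P(\sigma)+2\gamma\le\frac\beta2P(\sigma).
\]
Thus Lemma \ref{biased} applies to the set $W$ of points of $R$ which satisfy $\sigma$. As $\mu(W)\ge\eps/(4rs)$, it gives
\[
e^{-3q|\Lambda|}\ge\left(e^{-\beta|\Lambda|/32}\right)^{\theta/2}\ge\left(\frac{\eps}{12rs}\right)^{\theta/2}\ge\frac{\eps^{\theta/2}}{12rs}.
\]
Now apply Lemma \ref{thin}.
\end{proof}

\subsection{The double cover algorithm} \label{algorithm}

A guessed term can only be tested against a sample, so it may accept some negative points. The algorithm therefore has two levels. At the inner level it builds a DNF formula which accepts almost all positive points and rejects half of the negative points that are still misclassified. At the outer level it takes the conjunction of such formulas. Put
\[
r'=25000\,r\lceil r/\gamma\rceil,\qquad m'=\lceil2r'(n\ln3+\ln(100r))\rceil .
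\]
Both are $\poly(n,s)$. The algorithm has one further parameter $K$, to be chosen later.

The learner starts with the library $\{0,1\}$ and works in \emph{phases}, during each of which the library is fixed. A phase starts with $H_0=1$ and has \emph{rounds} $j=1,\dots,r$, as follows.
\begin{enumerate}
\item Let $N=H_{j-1}\setminus f$. Use Lemma \ref{sampling} to draw a sample $Z$ of $m'$ points from $N$. If this fails, end the phase.
\item Let $G$ be the empty DNF formula, and make $r'$ \emph{attempts} to add a term to it. In an attempt, let $R=f\setminus G$ and use Lemma \ref{sampling} to draw $m$ points from $R$, abandoning the attempt if this fails. Let $Q$ be their empirical distribution. Call a term $\tau$ \emph{acceptable} if $Q(\tau)\ge2\gamma$ and no point of $Z$ satisfies $\tau$. Let $\Gamma$ be the guesser which runs $\Guess([n])$, outputs the result if it is acceptable, and fails otherwise. Apply Theorem \ref{searchthm} to $\Gamma$ and $K$. If a term is returned, add it to $G$.
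\item Put $H_j=H_{j-1}\wedge G$.
\end{enumerate}
When the phase ends, the circuits $H_j$ which were built are added to the library.

Call an attempt \emph{productive} if it adds a term $\tau$ with $P(\tau)\ge\gamma$, where $P=\mu|_R$. Call a round \emph{sound} if the outcome of its first step guarantees that each attempt made while $R$ is large is productive with probability at least $1/250$, given everything before that attempt.

\begin{lem} \label{phase}
Suppose that every round which starts with $N$ large and obtains its sample $Z$ is sound with probability at least $1-1/(10r)$, given everything before that round. Then the double cover algorithm learns $f$ exactly, in expected time $\poly(n,s,K)$ and with $\poly(n,s)$ equivalence queries in expectation.
\end{lem}
\begin{proof}
Consider a round which starts with $N$ large. Four things can go wrong.
\begin{itemize}
\item The sample $Z$ is not obtained. This has probability at most $1/(100r)$.
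\item Some term is false on all of $Z$ but has measure more than $1/(2r')$ under $\mu|_N$. This has probability at most $3^ne^{-m'/(2r')}\le1/(100r)$.
\item The round is not sound. This has probability at most $1/(10r)$.
\item The round is sound, but $R$ is still large after the last attempt. No attempt enlarges $R$, and a productive one multiplies $\mu(R)$ by at most $1-\gamma$. So $\lceil r/\gamma\rceil$ productive attempts make $R$ empty, by Fact \ref{basic}. The expected number of attempts made while $R$ is large is therefore at most $250\lceil r/\gamma\rceil$. By Markov's inequality, this event has probability at most $1/(100r)$.
\end{itemize}
The sum is less than $1/(2r)$. So with probability at least $1/2$, nothing goes wrong in any round of the phase which starts with $N$ large. Assume this. In each such round, the final $G$ has at most $r'$ terms, all false on $Z$. Hence
\[
\mu(H_j\setminus f)\le\tfrac12\mu(H_{j-1}\setminus f)\qquad\text{and}\qquad\mu(f\setminus G)<\eps/(4r).
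\]
By Fact \ref{basic}, there is a least $j\le r$ for which $H_j\setminus f$ is not large. The set $f\setminus H_j$ is the union of the sets $f\setminus G$ from the first $j$ rounds, and so
\[
\mu(\Delta(H_j,f))\le(j+1)\frac{\eps}{4r}\le\frac\eps2 .
\]

Thus each phase halves the error of the library with probability at least $1/2$, whatever happened before, and no phase increases the error. After $r$ halvings the library contains a circuit equal to $f$. The number of phases is therefore dominated by a sum of $r$ independent geometric variables of mean $2$, and each of its fixed moments is $\poly(n)$. The $i$th phase makes $\poly(i,n,s)$ queries and takes time $\poly(i,n,s,K)$. The lemma follows.
\end{proof}

\begin{thm} \label{mainEQ}
Let $\mu$ be an unknown $L$-log-Lipschitz distribution. The DNF formulas with $s$ terms on $n$ variables can be learned exactly from equivalence queries with counterexamples drawn according to $\mu$, in expected time $n^{O(\log s)}$. The queries are circuits, and their expected number is $\poly(n,s)$.
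\end{thm}
\begin{proof}
Take $K=K_0(2n+1)^a=n^{O(\log s)}$. By Lemma \ref{phase}, it is enough to show that every round is sound. Consider an attempt in which $R$ is large. Its sample is obtained with probability at least $0.99$, and is then faithful with probability at least $0.9$. Assume both.

Since $R\subseteq f$, some term $T$ of $f$ has $P(T)\ge1/s$. A term which contains all literals of $T$ is false on every negative point. So by Theorem \ref{guess}, the guesser $\Gamma$ produces an output with probability at least $\eps^{\theta/2}/K\ge\eps^\theta/K$. By Theorem \ref{searchthm}, an acceptable term $\tau$ is returned with probability at least $1/180$. Faithfulness gives $P(\tau)\ge\gamma$. Finally, $0.99\cdot0.9/180>1/250$.
\end{proof}

\section{Learning DNF formulas with random counterexamples and membership queries} \label{mq}

The only superpolynomial factor in the last section is $(2n+1)^a$, the price of guessing $\sigma$. Theorem \ref{guess} has the exponent $\theta/2$, while the teacher can pay for the exponent $\theta$. So the teacher pays for $\sigma$ too, once the error is at most
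\[
\eps_0=(2n+1)^{-2a/\theta}=n^{-O(\log s)}.
\]
From that point on $K=K_0$ suffices, and the algorithm finishes in polynomial time. It remains to speed up the phases with $\eps>\eps_0$.

For these we replace $[n]$ by a set of polylogarithmic size. For $x\in R$, let
\[
S(x)=\{i\in[n]\mid x^i\notin R\}.
\]
When $R=f\setminus G$, this set can be computed with $n$ membership queries. We will show that $S(x)$ is small and often contains all but $O(\log s)$ variables of $T$. The missing variables will be recovered from noisy copies of the negative examples. Reading literals off the sensitive bits of a positive example goes back to \citet{BR}, and \citet{ANPSexact} use noise to locate missing variables. In those papers the number of missing variables can be of order $s$. Put
\[
k=\lceil\log_2(4s)\rceil,\qquad D=(2L+1)k .
\]

\begin{lem} \label{frozen}
Let $T$ be a term with $P(T)\ge1/s$. With probability at least $8\gamma$ over $x$ drawn from $P$, all but at most $D$ variables of $T$ lie in $S(x)$.
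\end{lem}
\begin{proof}
Partition $X$ into subcubes according to the values of the variables outside $T$. Each subcube $U$ has exactly one point $v$ which satisfies $T$, its \emph{center}. Call $U$ \emph{good} if $v\in R$ and $\mu(R\cap U)\le2s\mu(v)$. The centers in $R$ have total measure at least $\mu(R)/s$. Among them, those of subcubes which are not good have total measure at most $\mu(R)/(2s)$. So the centers of the good subcubes have total measure at least $\mu(R)/(2s)$.

We claim that for each good $U$, some $x\in R\cap U$ at distance less than $k$ from $v$ has at most $D$ neighbors in $R\cap U$. Suppose not. Then each point of $R\cap U$ at distance $i<k$ from $v$ has more than $D-i\ge2Lk$ neighbors in $R\cap U$ at distance $i+1$. So at least $(2Lk)^k$ paths of length $k$ in $R\cap U$ start at $v$ and move away from it at every step. At most $k!\le k^k$ of them share an endpoint, and each endpoint has measure at least $L^{-k}\mu(v)$. Hence $\mu(R\cap U)\ge2^k\mu(v)>2s\mu(v)$, a contradiction.

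The point $x$ of the claim has the property in the lemma, and $\mu(x)\ge L^{-k}\mu(v)$. Summing over the good subcubes, we see that the property has probability at least $L^{-k}/(2s)$. This is at least $q^\lambda/(2s)=8\gamma$, since $q\le1/L$ and $\lambda\ge k$.
\end{proof}

Next we need to know that a DNF formula is stable under noise at almost every point. The exceptional set has to be small even in comparison with $\eps_0$.

\begin{defn}
Let $F$ be a DNF formula and let $F(u)=0$. A \emph{block} for $F$ at $u$ is a set $B\subseteq[n]$ with $F(u^B)=1$. It is \emph{minimal} if none of its proper subsets is a block. A \emph{$\rho$-random set} contains each element of $[n]$ independently with probability $\rho$.
\end{defn}

The following is a form of the switching lemma of \citet{Hastad}. The proof is the encoding argument of \citet{Razborov}, which we give in full because $\mu$ need not be a product measure.

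\begin{lem} \label{switching}
Let $F$ be a DNF formula whose terms have at most $w$ literals, let $d\ge1$ be an integer, and let $0<\rho\le1/2$. Draw $u$ from $\mu$ and an independent $\rho$-random set $J$. The probability that $F(u)=0$ and $J$ contains $d$ pairwise disjoint blocks for $F$ at $u$ is at most $(8Lw\rho)^d$.
\end{lem}
\begin{proof}
Order the terms of $F$. Call a term \emph{alive} for a pair $(y,I)$ if the point $y$ satisfies all of its literals on variables outside $I$. Fix a pair $(u,J)$ in the event, and put $J_1=J$. As long as some term is alive for $(u,J_i)$, let $T_i$ be the first one, let $V_i$ be the set of its variables in $J_i$, and put $J_{i+1}=J_i\setminus V_i$. Each $V_i$ is nonempty because $F(u)=0$. When the process stops, the last $J_i$ contains no block. So every block in $J$ meets $\bigcup_iV_i$, and this union has at least $d$ elements.

Keep an initial segment $V_1,\dots,V_j$, replacing $V_j$ by a nonempty subset if necessary, so that the union $V$ has exactly $d$ elements. Let $J'=J\setminus V$. For $1\le i\le j+1$, let $u_i$ be obtained from $u$ by setting the variables of $V_h$ so as to satisfy their literals in $T_h$, for each $h$ with $i\le h\le j$. In particular $u_{j+1}=u$. We map $(u,J)$ to $(u_1,J')$.

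For each $i\le j$, the first term alive for $(u_i,J')$ is $T_i$. Indeed, $u_i$ agrees with $u$ outside $J_i$ and $J'\subseteq J_i$, so any term alive for $(u_i,J')$ is alive for $(u,J_i)$. Also $T_i$ is alive for $(u_i,J')$, since each of its variables outside $J'$ is either outside $J_i$ or in $V_i$.

Now list the elements of $V_1,\dots,V_j$ in order. For each one, record its position in its term, whether it is the last element of its $V_i$, and its value in $u$. From this record and $(u_1,J')$ we recover $T_1,V_1,u_2,T_2,V_2,\dots$ in turn, and finally $(u,J)$. So each pair has at most $(4w)^d$ preimages. Since $u_1$ differs from $u$ in at most $d$ bits and $|J'|=|J|-d$, the probability of $(u,J)$ is at most $(L\rho/(1-\rho))^d\le(2L\rho)^d$ times that of its image. Summing over the event gives the bound.
\end{proof}

Let $t$ be the least integer such that
\[
e^t\ge\max\left\{56D(1+nL)^D,\ 4r/\eps_0,\ 100rm'\right\},
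\]
and put
\[
w=\lceil4t/\beta\rceil,\qquad\delta=\frac1{8D},\qquad M=96Dt,\qquad p=\frac1{32LwM}.
\]
Then $t=O(\log s\log n)$ and $1/p=O(\log^3s\log^2n)$. Both $pw$ and $pD$ are at most $1/4$. Also $e^t\ge r'\ge1/\gamma\ge s$, so $f$ and the formulas $G$ built by the algorithm have at most $e^t$ terms.

\begin{defn}
A term is \emph{long} if it has more than $w$ literals. A point $u$ is \emph{quiet} for a DNF formula $F$ if it satisfies no long term of $F$ and, in case $F(u)=0$, a $p$-random set is a block for $F$ at $u$ with probability at most $\delta$. It is \emph{tame} for $F$ if every point at distance at most $D$ from $u$ is quiet for $F$.
\end{defn}

\begin{lem} \label{tame}
Suppose that $F$ has at most $e^t$ terms, $\eps>\eps_0$, and $A$ is large. A point drawn from $\mu|_A$ fails to be tame for $F$ with probability at most $e^{-t}$.
\end{lem}
\begin{proof}
For any fixed $J$, Fact \ref{basic} shows that the points $u$ for which $u^J$ satisfies a long term have measure at most $e^te^{-\beta w}\le e^{-3t}$. This applies in particular to $J=\emptyset$. Now let $J$ be $p$-random. By Markov's inequality, the points $u$ for which $u^J$ satisfies a long term with probability more than $\delta/2$ have measure at most $2e^{-3t}/\delta$.

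Let $F'$ consist of the terms of $F$ which are not long. Let $U$ be the set of $u$ with $F'(u)=0$ at which a $p$-random set is a block for $F'$ with probability more than $\delta/2$. Form disjoint sets $J_1,\dots,J_M$ by assigning the variables independently, each going to any given $J_i$ with probability $p$ and to none of them with probability $1-Mp$. Each $J_i$ is $p$-random, and their union is $Mp$-random. Put $d=3t$, so that $M\delta=4d$. For $u\in U$, the number of $J_i$ which are blocks has mean at least $2d$ and never exceeds $M$. So it is at least $d$ with probability at least $d/M=\delta/4$. Lemma \ref{switching} now gives
\[
\mu(U)\,\delta/4\le(8LwMp)^d=4^{-d}\le e^{-3t}.
\]

Altogether, the points which are not quiet have measure at most $(1+6/\delta)e^{-3t}\le56De^{-3t}$. Adding all neighbors to a set multiplies its measure by at most $1+nL$. So the points which are not tame have measure at most $56D(1+nL)^De^{-3t}\le e^{-2t}$. Finally, $\mu(A)\ge\eps_0/(4r)\ge e^{-t}$.
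\end{proof}

We use tameness once for positive examples and once for negative ones.

\begin{lem} \label{small}
Let $R=f\setminus G$ for a DNF formula $G$. If $x\in R$ is tame for both $f$ and $G$, then $|S(x)|\le1/(2p)$.
\end{lem}
\begin{proof}
If $i\in S(x)$, then $f(x^i)=0$ or $G(x^i)=1$. The point $x$ satisfies a term of $f$ which is not long, so at most $w\le1/(4p)$ indices are of the first kind.

Suppose that $I$ is a set of $1/(4p)$ indices of the second kind. For $i\in I$, the quiet point $x^i$ satisfies a term of $G$ whose set of variables $V_i$ has at most $w$ elements. For a $p$-random set $J$, the events $J\cap(I\cup V_i)=\{i\}$, for $i\in I$, are disjoint. Each has probability at least $p(1-p|I|-pw)\ge p/2$, and each implies $G(x^J)=1$. So $J$ is a block for $G$ at $x$ with probability at least $1/8>\delta$. This is impossible, since $x$ is quiet for $G$.
\end{proof}

\begin{defn}
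For a point $z$ with $f(z)=0$, the procedure $\Probe(z)$ draws a $p$-random set $J$ and uses membership queries to return
\[
\{i\in J\mid f(z^{J\setminus\{i\}})=0\}.
\]
\end{defn}

\begin{lem} \label{probe}
Let $z$ be tame for $f$ with $f(z)=0$, and let $B$ be a minimal block for $f$ at $z$ with $|B|\le D$. Then $\Probe(z)$ returns $B$ with probability at least $p^{|B|}/2$.
\end{lem}
\begin{proof}
Condition on $B\subseteq J$, which has probability $p^{|B|}$. Then $J_0=J\setminus B$ has the law of a $p$-random set conditioned on missing $B$, and a $p$-random set misses $B$ with probability at least $1-pD\ge1/2$.

For $i\in B$, the point $z^{B\setminus\{i\}}$ is negative by minimality, and it is quiet. Flipping $J_0$ turns it into $z^{J\setminus\{i\}}$, so this point is positive with probability at most $2\delta$. Hence all of $B$ is returned, except with probability at most $2\delta D=1/4$.

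The point $z^B$ is positive and quiet, so it satisfies a term $T'$ of $f$ which is not long. The set $J_0$ misses the variables of $T'$, except with probability at most $pw\le1/4$. When it does, $z^{J\setminus\{i\}}$ satisfies $T'$ for every $i\in J_0$, and so no element of $J_0$ is returned.
\end{proof}

It matters that the probability in Lemma \ref{probe} depends on $|B|$ and not only on $D$. We may need as many as $D$ blocks to complete a term, but their sizes will add up to at most $D$.

\begin{thm} \label{mainMQ}
Let $\mu$ be an unknown $L$-log-Lipschitz distribution. The DNF formulas with $s$ terms on $n$ variables can be learned exactly from membership queries and equivalence queries with counterexamples drawn according to $\mu$, in expected time $\poly(n)\cdot s^{O(\log\log s)}$. The equivalence queries are circuits, and their expected number is $\poly(n,s)$.
\end{thm}
\begin{proof}
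We run the double cover algorithm with
\[
K=2mK_0(4/p)^{a+D}
\]
and make two changes to it. First, at the end of step 1 of each round, we run $\Probe(z)$ independently $16(n+t)p^{-D}$ times for each $z\in Z$. The list of results, with repetitions, is the \emph{table} of $z$. Second, in each attempt we compute $S(x)$ for each of the $m$ sample points, and we use a new guesser $\Gamma$. With probability $1/2$ it runs $\Guess([n])$. Otherwise it does the following.
\begin{enumerate}
\item Choose one of the $m$ sample points $x$ uniformly, and let $\tau=\Guess(S(x))$.
\item While some point of $Z$ satisfies $\tau$, but at most $D$ times, take the first such point $z$ and a uniform entry $B$ of its table. For each $i\in B$, add to $\tau$ the literal on the $i$th variable which $z$ violates.
\end{enumerate}
In either case, $\Gamma$ outputs the resulting term if it is acceptable and fails otherwise. It uses only stored answers, so it is a guesser. These changes add $\poly(n,s,K)$ time to each phase and no equivalence queries, and only acceptable terms are added to $G$. So Lemma \ref{phase} holds for the new algorithm, with the same proof. We check its hypothesis.

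If $\eps\le\eps_0$, then $(2n+1)^{-a}\ge\eps^{\theta/2}$. By Theorem \ref{guess}, whenever $R$ is large and $Q$ is faithful, $\Gamma$ produces an output through $\Guess([n])$ with probability at least $\eps^\theta/(2K_0)\ge\eps^\theta/K$. So every round is sound, as in the proof of Theorem \ref{mainEQ}.

Now let $\eps>\eps_0$, and consider a round which starts with $N$ large and obtains $Z$. By Lemma \ref{tame}, all points of $Z$ are tame for $f$, except with probability at most $m'e^{-t}\le1/(100r)$. Suppose that they are. Let $z\in Z$, and let $B$ be a minimal block for $f$ at $z$ with $|B|\le D$. By Lemma \ref{probe}, the expected number of occurrences of $B$ in the table of $z$ is at least $8(n+t)$. By the Chernoff bound, the actual number is less than half of its expectation with probability at most $e^{-n-t}$. There are at most $m'2^n$ pairs $(z,B)$. So, except with a further probability of at most $1/(100r)$, we have for all of them that
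\begin{equation} \label{tables}
B\text{ makes up at least a }p^{|B|}/4\text{ fraction of the table of }z.
\end{equation}
It remains to show that \eqref{tables} makes the round sound.

Consider an attempt in which $R$ is large, and fix a term $T$ of $f$ with $P(T)\ge1/s$. Call $x\in R$ \emph{revealing} if $S(x)$ has at most $1/(2p)$ elements and contains all but at most $D$ variables of $T$. By Lemmas \ref{frozen}, \ref{tame} and \ref{small}, a point drawn from $P$ is revealing with probability at least $8\gamma-2e^{-t}\ge\gamma$. The sample is obtained with probability at least $0.99$. It is then faithful and contains a revealing point with probability at least $0.9-e^{-\gamma m}\ge0.8$. Assume this.

With probability at least $1/(2m)$, the guesser takes its second branch and chooses a revealing point $x$. Then $2|S(x)|+1\le4/p$. By Theorem \ref{guess}, with probability at least $(p/4)^a\eps^{\theta/2}/K_0$ the term $\tau=\Guess(S(x))$ lacks at most $D$ literals of $T$ and has $Q(\tau\wedge T)\ge2\gamma$.

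Suppose that $\tau$ has these two properties and that $z\in Z$ satisfies $\tau$. The literals of $T$ which $z$ violates are all missing from $\tau$. Their variables form a block for $f$ at $z$, which contains a minimal block $B$, and $1\le|B|\le D$. By \eqref{tables}, the guesser chooses $B$ with probability at least $(p/4)^{|B|}$. If it does, it adds $|B|$ missing literals of $T$ to $\tau$, and $\tau\wedge T$ is unchanged. By induction on the number of missing literals, with probability at least $(p/4)^D$ the loop adds only literals of $T$ and ends with a term that is false on all of $Z$. This term has $Q(\tau)\ge Q(\tau\wedge T)\ge2\gamma$, so it is acceptable.

Multiplying these probabilities, we find that $\Gamma$ produces an output with probability at least $\eps^{\theta/2}/K\ge\eps^\theta/K$. By Theorem \ref{searchthm} and faithfulness, the attempt is productive with probability at least $0.99\cdot0.8/180>1/250$. So the round is sound.

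By Lemma \ref{phase}, the expected running time is
\[
\poly(n,s,K)=\poly(n,s)\cdot(\log s\log n)^{O(\log s)}.
\]
For every $b>0$ we have $(\ln n)/b\le e^{(\ln n)/b}$, and hence $(\ln n)^b\le nb^b$. Taking $b=O(\log s)$ shows that the running time is $\poly(n)\cdot s^{O(\log\log s)}$.
\end{proof}

\end{document}
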